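# On the Price of Consistency for Convex Surrogate Losses in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an inconsistent convex surrogate can have better learning guarantees than *every* consistent one. We measure guarantees by the normalized calibration function of Osokin, Bach and Lacoste-Julien. Their example of such a speed-up disappears when the consistent surrogate is redesigned, but we show that the phenomenon is real. For a metric loss on $k=2^T$ binary sequences, an inconsistent surrogate certifies a fixed accuracy in $O(1)$ iterations, whereas all consistent convex surrogates, of any dimension and with any decoder, need $\Omega(k)$. No loss has a gap of larger order. A gap of order $\sqrt k$ remains possible however small the level of inconsistency is. For a fixed loss, in contrast, the gap closes as the level tends to zero.

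## 1 Introduction

Structured predictors are usually trained by minimizing a convex surrogate of the task loss. Two properties are asked of the surrogate. It should be *consistent*, so that minimizing it exactly gives optimal predictions. It should also be *efficient*, so that moderate accuracy on the surrogate already gives good predictions, although the number $k$ of labels is exponential.

Osokin et al. [1] quantified efficiency by normalizing the calibration function with the constants of stochastic gradient descent. They observed that the two properties may compete. For a mixture of the 0-1 and block 0-1 losses, constraining the scores makes their quadratic surrogate inconsistent, but exponentially faster at coarse accuracy. Struminsky et al. [2] extended this analysis to tree-structured and ranking losses. Both works compare members of one family of surrogates, which leaves two explanations:

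1. The consistent member of the family is poorly designed, and another consistent surrogate would be just as fast.
2. Consistency itself has a price: exactness in the limit forces a convex surrogate to be slow even at coarse accuracy.

The first explanation is plausible. One can append a consistent surrogate with a tiny weight to an efficient one, at almost no cost in the constants. The difficulty is that a single decoder must then honor both guarantees.

**Contributions.** We show that the first explanation is correct for the mixed and tree-structured losses. It is also correct whenever the speed-up comes from a uniform approximation of the loss by inner products of short vectors (Proposition 4). In general, however, the second explanation is correct.

For every fixed level of inconsistency, there is a metric on binary sequences for which consistency costs a factor of order $k$ (Theorem 5). This order is the largest possible (Proposition 3).

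Our main result is that the price does not vanish with the level. For *every* $\eta>0$, with no relation between $\eta$ and $k$, some loss has a level-$\eta$ surrogate of constant complexity and no consistent surrogate of complexity below $\sqrt k/18$ (Theorem 6). The loss necessarily depends on $\eta$ (Theorem 7). To our knowledge, these are the first separations in learning complexity between an inconsistent surrogate and the whole class of consistent convex surrogates.

Section 2 gives the definitions. Section 3 bounds the price from above, and Section 4 states the separations. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the appendix.

## 2 Structured prediction setup

A task loss is a matrix $L$ with rows indexed by predictions $r\in\mathcal R$ and columns indexed by labels $y\in\mathcal Y$. We set $k=\max(|\mathcal R|,|\mathcal Y|)$. Repeating rows or columns, or adding a constant to $L$, does not change the optimal complexities defined below. Every loss can thus be made square and non-negative, as in [1].

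For a randomized prediction $\pi\in\Delta_{\mathcal R}$ and a label distribution $q\in\Delta_{\mathcal Y}$, the excess risk is
$$\delta\ell(\pi,q)=\pi^\top Lq-\min_r (Lq)_r .$$
As in [2], the minimum runs over all predictions. We write $[A]$ for the indicator of $A$ and $e_y$ for a point mass.

**Definition 1 (Convex method).** A *method* consists of:

- a non-empty closed convex subset $U$ of the ball of radius $D>0$ in a real Hilbert space;
- convex $M$-Lipschitz functions $\Phi(\cdot,y):U\to\mathbb R$ for $y\in\mathcal Y$, with $M>0$;
- an arbitrary decoder $\mathrm{pred}:U\to\Delta_{\mathcal R}$.

We write
$$\phi(u,q)=\sum_y q_y\Phi(u,y),\qquad G(q)=\min_{u\in U}\phi(u,q),\qquad \delta\phi(u,q)=\phi(u,q)-G(q).$$
The minimum is attained by weak compactness. The *calibration function* is
$$H(\varepsilon)=\inf\{\delta\phi(u,q):\ \delta\ell(\mathrm{pred}(u),q)\ge\varepsilon\},$$
and $\check H$ is its largest convex non-decreasing minorant. A method has *level* $\eta$ if $H(\varepsilon)>0$ for all $\varepsilon>\eta$. It is *consistent* if it has level $0$.

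By [1, Theorem 6], averaged stochastic gradient descent reaches expected excess risk $\varepsilon$ once the number of iterations exceeds
$$N(\varepsilon)=4D^2M^2/\check H(\varepsilon)^2 .$$

**Definition 2 (Optimal complexity at level $\eta$).** $N_\eta(\varepsilon)$ is the infimum of $N(\varepsilon)$ over all methods of level $\eta$.

The price of consistency is the gap between $N_0(\varepsilon)$ and $N_\eta(\varepsilon)$ at the *same* accuracy $\varepsilon$.

**Scope.** We consider a single input value and constants $D,M$ that are valid for all $q$. The surrogates of [1], with any score matrix and the argmax decoder, are then special cases. Lower bounds carry over to richer input spaces, since the data may sit on one input. Upper bounds with inputs would also need a data-dependent bound on the optimal score function.

**Three elementary facts.** The following are immediate from the definitions.

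- **(a)** Suppose $\delta\ell(\mathrm{pred}(u),q)\le a+K\,\delta\phi(u,q)$ for all $u,q$, where $K>0$. Then the method has level $a$, and $N(\varepsilon)\le 4(DMK)^2/(\varepsilon-a)^2$ for $\varepsilon>a$.
- **(b)** If one pair $(u,q)$ has $\delta\ell(\mathrm{pred}(u),q)\ge\varepsilon$ and $\delta\phi(u,q)\le \lambda DM$, then $N(\varepsilon)\ge4/\lambda^2$.
- **(c)** If the method has level $\eta$ and $u$ minimizes $\phi(\cdot,q)$, then $\delta\ell(\mathrm{pred}(u),q)\le\eta$.

## 3 Upper bounds on the price of consistency

**Proposition 3 (Universal bound).** If all columns of $L$ have Euclidean norm at most $C$, then $N_0(\varepsilon)\le4C^2/\varepsilon^2$. In particular, $N_0(\varepsilon)\le 4L_{\max}^2k/\varepsilon^2$, where $L_{\max}=\max|L(r,y)|$.

*Proof.* Take $U=\Delta_{\mathcal R}$, $\Phi(\pi,y)=\pi^\top Le_y$ and $\mathrm{pred}(\pi)=\pi$. Then $\delta\ell=\delta\phi$, $D=1$ and $M=C$. Apply (a). ∎

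A common way to obtain a fast inconsistent method is to approximate $L$ by a simpler matrix and run least squares for that matrix. Such a method can always be repaired.

**Proposition 4 (Uniform approximations).** Suppose $|L(r,y)-\langle a_r,b_y\rangle|\le\eta$ for all $r,y$, where $\|a_r\|\le\gamma$ and $\|b_y\|\le1$. Then
$$N_0(\varepsilon)\le 1024\,\gamma^4/(\varepsilon-4\eta)^4\qquad\text{for }\varepsilon>4\eta .$$
Quadratic surrogates with the argmax decoder suffice for this bound.

*Proof.* Let $E(r,y)=L(r,y)-\langle a_r,b_y\rangle$ and fix $\beta>0$. On $U=\{(v,w):\|v\|\le1,\ \|w\|_\infty\le\beta\eta\}$, put
$$\Phi((v,w),y)=\tfrac12\|v-b_y\|^2+\tfrac12\|w-\beta Ee_y\|^2 .$$
Predict a maximizer of the scores $f_r=-\langle a_r,v\rangle-w_r/\beta$. The excess $\delta\phi$ is half the squared distance from $(v,w)$ to $(\sum_yq_yb_y,\ \beta Eq)$. Hence
$$\delta\ell\le2\|f+Lq\|_\infty\le2\gamma\sqrt{2\delta\phi}+2\min\{2\eta,\ \sqrt{2\delta\phi}/\beta\}.$$
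So the method is consistent and $\check H(\varepsilon)\ge(\varepsilon-4\eta)_+^2/(8\gamma^2)$. We can take $D^2=1+k\beta^2\eta^2$ and $M=2D$. Let $\beta\to0$. ∎

Dropping $w$ gives the usual inconsistent method. It satisfies the same bound with $2\eta$ in place of $4\eta$.

**Mixed and tree-structured losses.** These losses [1, 2] have the form
$$L(r,y)=1-\sum_t\alpha_t\,[r\text{ and }y\text{ share their ancestor at depth }t],\qquad \alpha_t\ge0,\quad \sum_t\alpha_t=1.$$
Thus $L-1$ is a matrix of inner products of unit vectors, and $N_0(\varepsilon)\le1024/\varepsilon^4$ for every $k$. This exact case of Proposition 4 is the standard least-squares analysis [3, 4]. The exponential gaps found for these losses therefore come from the choice of surrogate.

## 4 Lower bounds for all consistent surrogates

### 4.1 A metric loss with the largest possible gap

Let $s\ge8$ be a power of two, let $\mathbb F$ be the field with $s$ elements, and let $m\ge1$. Take $\mathcal R=\mathcal Y=\mathbb F^m\times\mathbb F^m\times\mathbb F$. As an additive group this is $\{0,1\}^T$ with $T=(2m+1)\log_2s$. Define
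$$S=\{(a,b,c):c=a\cdot b+1\},\qquad L(r,y)=[r\ne y]+[r+y\in S].\tag{1}$$
This loss is symmetric, vanishes on the diagonal and takes the values $1$ and $2$ elsewhere. It is therefore a translation-invariant metric.

**Theorem 5 (Gap of order $k$).** For the loss (1) and all $\varepsilon>3/s$,
$$N_{3/s}(\varepsilon)\le\frac{324\,s^3}{(\varepsilon-3/s)^2},$$
and this is achieved with the argmax decoder. On the other hand,
$$\frac{k}{4s}\ \le\ N_{1/(8s)}(3/4)\ \le\ N_0(3/4)\ \le\ 8\Big(1+\frac ks\Big).$$

Fix $s$ and let the sequence length grow. At level $3/s$, the complexity at accuracy $3/4$ stays bounded. Dividing the level by $24$ makes it of order $2^T$. In particular, no single surrogate is near-optimal at all accuracies. The proof is in App. B.

**Idea of the lower bound.** Let $P_r$ be a distribution under which the prediction $r$ is very poor. We mix a small amount of $P_r$ into another distribution $Q_r$ so that $r$ is optimal for the mixture. A consistent method must then decode a minimizer $u_r$ for the mixture as $r$.

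To be efficient, the surrogate would have to charge $u_r$ heavily under $P_r$. The point $u_r$ can remain a minimizer only if it recovers this charge under $Q_r$. But the distributions $Q_r$ differ in many nearly orthogonal directions, and a convex Lipschitz function gains very little from such differences.

### 4.2 Arbitrarily small inconsistency

The lower bound of Theorem 5 is proportional to the level times $k$. One might therefore expect no gap once the level is far below $1/k$. This is false.

Let $n\ge16$ be a power of two, let $\mathbb F$ be the field with $n$ elements, and let $\mathrm{Tr}:\mathbb F\to\{0,1\}$ be its trace. There are three disjoint kinds of labels:

- *points* $x\in\mathbb F^2$;
- *slopes* $\tau\in\mathbb F$;
- *keys* $\kappa=(v,b)\in\mathbb F\times\{0,1\}$.

For $z\in\mathbb F$, put $\chi_z(\kappa)=(-1)^{\mathrm{Tr}(zv)+b}$. A pair $r=(\sigma,z)\in\mathbb F^2$ names the line $X_r=\{(t,\sigma t+z):t\in\mathbb F\}$. The predictions are an abstention $\bot$, the lines $r$, and a *twin* $r^*$ of each line. For $\eta\in[0,1)$, the loss $L^\eta$ is as follows.

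| prediction | point $x$ | slope $\tau$ | key $\kappa$ |
|---|---|---|---|
| $\bot$ | $0$ | $0$ | $0$ |
| $r=(\sigma,z)$ | $[x\in X_r]$ | $1-2[\tau=\sigma]$ | $0$ |
| $r^*$ | $[x\in X_r]-\eta$ | $1-2[\tau=\sigma]-\eta$ | $[\chi_z(\kappa)=-1]-\eta$ |

Here $k=2n^2+1$, and all entries lie in $[-2,1]$. A twin is never better than its line by more than $\eta$, so a level-$\eta$ method may ignore the twins.

**Theorem 6 (Gap at every positive level).** For every $\eta\in(0,1)$ and $\varepsilon\in(\eta,1]$, the loss $L^\eta$ satisfies
$$N_\eta(\varepsilon)\le\frac{60}{(\varepsilon-\eta)^2},\qquad N_0(\varepsilon)\ge\frac{4n}{49}\ge\frac{\sqrt k}{18}.$$
Now fix $j\ge2$ and add as new rows all averages of $j$ line rows of equal slope, with repetitions allowed. The bound $N_0(\varepsilon)\ge4n/49$ still holds. Moreover, a level-$\eta$ method with a deterministic decoder has $N(\varepsilon)\le240/(\varepsilon-\eta-1/j)^2$ for $\varepsilon>\eta+1/j$.

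The proof is in App. C. For $j=2$ the enlarged loss has $k\le n^3$. With $\varepsilon=1$ and $\eta\le1/4$, a deterministic inconsistent method thus beats all randomized consistent ones by a factor of order $k^{1/3}$.

**Instability.** The proof of the upper bound also applies to $\eta=0$, so $L^0$ has $N_0(1)\le60$. The difference $L^\eta-L^0$ has rank one and entries of size at most $\eta$. Hence an arbitrarily small perturbation of a loss can raise its optimal consistent complexity from $60$ to $\sqrt k/18$.

### 4.3 A fixed loss

Theorem 6 chooses the loss after the level. The order cannot be reversed.

**Theorem 7 (No gap in the limit).** For every loss and all $0<\varepsilon<\varepsilon'$,
$$N_0(\varepsilon')\ \le\ \lim_{\eta\downarrow0}N_\eta(\varepsilon)\ \le\ N_0(\varepsilon).$$

The proof is in App. D. By Theorem 6, this convergence has no rate that depends only on $k$, $L_{\max}$, $\varepsilon$ and $\varepsilon'$.

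## 5 Related works

**Calibration functions.** The closest works are [1], from which we take level-$\eta$ consistency and the quantity $N(\varepsilon)$, and [2]. Their trade-offs concern the quadratic surrogate on varying score subspaces. Ciliberto et al. [3] and Nowak-Vila et al. [4] bound the excess risk through inner-product decompositions of the loss. Nowak-Vila et al. [5] compute calibration functions for a class of smooth surrogates with decoders other than the argmax. These results analyze given families, whereas our lower bounds cover every method.

**Consistency and dimension.** Ramaswamy and Agarwal [6] bound the dimension of consistent convex surrogates from below, and Zhang [7] proves an exponential bound of this kind for the Jaccard loss. Nueve et al. [8] trade dimension against consistency on a subset of distributions. Dimension alone says nothing about $N(\varepsilon)$: Proposition 4 adds one coordinate per prediction at a vanishing cost in $DM$.

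**Statistical queries.** Feldman et al. [9] derive lower bounds for Lipschitz convex relaxations from statistical query lower bounds. Our Lemma 8 is a direct spectral argument in that spirit. Lines over finite fields appear as hard instances in [10]. Such bounds apply to all methods that reach a given accuracy, consistent or not, so they cannot by themselves give our separations. Lemma 9 supplies the missing step by transferring hardness from a fine accuracy to a coarse one.

**Polyhedral surrogates.** Our fast surrogates are piecewise linear and reproduce a discrete loss at finitely many points, as in the embedding framework of Finocchiaro et al. [11]. Frongillo and Waggoner [12] show that consistent polyhedral surrogates have linear excess risk bounds.

## 6 Conclusion

Consistency can have an exponential price that no redesign of the surrogate or the decoder removes. The price has the optimal order $k$ at any fixed positive level, and it can be of order $\sqrt k$ at arbitrarily small levels.

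Like the framework of [1], our lower bounds concern what a small excess surrogate risk certifies. They do not say that a particular optimizer visits the bad points. Our losses are also built for the purpose, and we do not know whether a standard loss such as the edit distance has a comparable gap. Finally, the worst-case gap at arbitrarily small levels lies between $\sqrt k$ and $k$, and its exact order is open.

## References

[1] A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NIPS, 2017.

[2] K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.

[3] C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. NIPS, 2016.

[4] A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. AISTATS, 2019.

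[5] A. Nowak-Vila, F. Bach, A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.

[6] H. G. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.

[7] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

[8] E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.

[9] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. arXiv:1512.09170.

[10] V. Feldman. A general characterization of the statistical query complexity. arXiv:1608.02198.

[11] J. Finocchiaro, R. Frongillo, B. Waggoner. An embedding framework for consistent polyhedral surrogates. NeurIPS, 2019.

[12] R. Frongillo, B. Waggoner. Surrogate regret bounds for polyhedral losses. arXiv:2110.14031.

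[13] A. Brøndsted, R. T. Rockafellar. On the subdifferentiability of convex functions. Proc. Amer. Math. Soc., 1965.

# Supplementary Material (Appendix)

**Outline.** Section A proves two lemmas that hold for every method. Sections B, C and D prove Theorems 5, 6 and 7.

## A Technical lemmas

Let $(Q_r)_{r\in I}$ be a finite family of label distributions. We write $\mathbb E_r$ for the uniform average over $I$, put $\bar Q=\mathbb E_rQ_r$, and define
$$J(Q)=G(\bar Q)-\mathbb E_rG(Q_r).$$
This is the average surrogate risk saved by knowing $r$.

**Lemma 8.** Let $A$ be the matrix with rows $Q_r-\bar Q$. If $A$ has at most $c$ non-zero columns, then
$$J(Q)\le DM\sqrt{c/|I|}\;\|A\|_2,$$
where $\|\cdot\|_2$ is the spectral norm.

*Proof.* Extend $\Phi(\cdot,y)$ to the whole space by $x\mapsto\inf_{u\in U}\{\Phi(u,y)+M\|x-u\|\}$. The extension is convex and $M$-Lipschitz.

Let $\bar u$ minimize $\phi(\cdot,\bar Q)$ on $U$. By the sum rule for subdifferentials, there are subgradients $g_y$ of $\Phi(\cdot,y)$ at $\bar u$ such that $\|g_y\|\le M$ and $\langle\sum_y\bar Q(y)g_y,\,u-\bar u\rangle\ge0$ for all $u\in U$. If $u_r$ minimizes $\phi(\cdot,Q_r)$, then
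$$G(Q_r)\ge\phi(\bar u,Q_r)+\Big\langle\sum_yQ_r(y)g_y,\,u_r-\bar u\Big\rangle\ge\phi(\bar u,Q_r)+\Big\langle\sum_yA_{ry}g_y,\,u_r-\bar u\Big\rangle .$$
Average over $r$. The columns of $A$ sum to zero, so $\bar u$ drops out of the inner product. Therefore
$$J(Q)\le D\,\mathbb E_r\Big\|\sum_yA_{ry}g_y\Big\|\le D\Big(\frac{\|A\|_2^2\,cM^2}{|I|}\Big)^{1/2}.\qquad∎$$

**Lemma 9.** Let $(P_r)_{r\in I}$ be a second family, with mean $\bar P$, and let $\theta\in(0,1)$. Let $u_r$ minimize $\phi(\cdot,q_r)$ for $q_r=\theta P_r+(1-\theta)Q_r$, and let $\bar u$ minimize $\phi(\cdot,\bar Q)$. Then
$$\mathbb E_r\,\phi(u_r,P_r)\le\phi(\bar u,\bar P)+\frac{1-\theta}{\theta}\,J(Q).$$

*Proof.* For each $r$,
$$\theta\,\phi(u_r,P_r)+(1-\theta)G(Q_r)\le\phi(u_r,q_r)\le\phi(\bar u,q_r).$$
The right side averages to $\theta\,\phi(\bar u,\bar P)+(1-\theta)G(\bar Q)$. Rearranging gives the claim. ∎

## B The metric loss: proof of Theorem 5

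### B.1 Properties of the set $S$

Let $P$ be uniform on $\mathcal Y$, let $P_r$ be uniform on $r+S$, and put $R_0=\{(0,0,c):c\in\mathbb F\}$.

**(S1)** The $s$ sets $r+S$, $r\in R_0$, partition $\mathcal Y$. In particular $|S|=k/s$. This is clear from (1).

**(S2)** If $r'\ne r$, then $P_r(r'+S)\le1/s$.

Write $r+r'=(a',b',c')$. A point $(a,b,c)\in S$ stays in $S$ after this shift exactly when $c'=a\cdot b'+a'\cdot b+a'\cdot b'$. If $(a',b')\neq0$, this is a non-trivial affine equation in $(a,b)$. Otherwise it has no solution.

**(S3)** The matrix with rows $P_r-P$ has spectral norm $\lambda:=s^{-m}=\sqrt{s/k}$.

It is a symmetric convolution matrix. Its eigenvalues are $0$ and the averages over $S$ of the non-trivial characters $(-1)^{\mathrm{Tr}(\alpha\cdot a+\beta\cdot b+\gamma c)}$. If $\gamma=0$, the average is zero. If $\gamma\ne0$, averaging over $b$ leaves only the term $a=\beta/\gamma$, so the average has modulus $s^{-m}$.

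### B.2 An efficient inconsistent surrogate

Let $U=\Delta_{\mathcal R}$ and write $p(B)=\sum_{r\in B}p_r$. Define
$$\Phi(p,y)=-p_y+\max_{B\subseteq y+S,\ |B|\le2s}p(B)-\frac3s\,p(R_0),$$
and predict $\hat r=\arg\max_rp_r$. We can take $D=1$ and $M=3\sqrt s\ge1+\sqrt{2s}+3/\sqrt s$. At the vertices of $U$,
$$\Phi(e_r,y)=L(r,y)-1-\tfrac3s[r\in R_0].\tag{2}$$

Fix $p$ and $q$, and put
$$v=\min_r\phi(e_r,q),\qquad \rho=\phi(e_{\hat r},q)-v\in[0,3].$$
Then $G(q)\le v$. By (S1), some $r\in R_0$ has $q(r+S)\le1/s$, so $v\le-2/s$.

The set $A=R_0\cup\{r:q_r>1/s\}\cup\{\hat r\}$ has at most $2s$ elements. Choosing $B=A\cap(y+S)$ in the maximum gives
$$\phi(p,q)\ge\sum_{r\in A}p_r\,\phi(e_r,q)-\frac{1-p(A)}{s}.$$
Subtract $v$ and use $p_{\hat r}\ge p(A)/(2s)$:
$$\delta\phi(p,q)\ge p_{\hat r}\,\rho+\frac{1-p(A)}s\ge\frac{\rho}{3s}.$$
By (2), $\delta\ell(e_{\hat r},q)\le\rho+3/s\le3/s+3s\,\delta\phi(p,q)$. Fact (a) gives the first bound of the theorem.

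### B.3 Bounds for consistent surrogates

The columns of $L-1$ have squared norm $1+k/s$, so Proposition 3 gives the upper bound on $N_0(3/4)$.

For the lower bound, consider any method of level $1/(8s)$. Let $Q_r$ be uniform on the complement of $r+S$, so that $Q_r-P=-(P_r-P)/(s-1)$. With $\theta=1/(2s)$,
$$q_r=\theta P_r+(1-\theta)Q_r=P-\frac{P_r-P}{2(s-1)} .$$
Let $u_r$ minimize $\phi(\cdot,q_r)$.

*The decoder is forced.* All predictions have the same risk under $P$. Under $P_r$, the prediction $r$ has risk $2$, and by (S2) every other prediction has risk at most $1+1/s$. Under $q_r$, every $r'\ne r$ therefore has excess risk at least
$$\frac{1-1/s}{2(s-1)}=\frac1{2s}.$$
By (c), $\mathrm{pred}(u_r)$ puts mass at least $3/4$ on $r$.

By (S1), some translate of $S$ is disjoint from $r+S$, so the optimal risk under $P_r$ is at most $1$. Hence $\delta\ell(\mathrm{pred}(u_r),P_r)\ge3/4$ for every $r$.

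*The surrogate excess is small.* Both families have mean $P$. Lemma 8 and (S3) give
$$G(P)-\mathbb E_rG(P_r)\le\lambda DM,\qquad J(Q)\le\frac{\lambda DM}{s-1}.$$
In Lemma 9 we have $\phi(\bar u,\bar P)=G(P)$, and so
$$\mathbb E_r\,\delta\phi(u_r,P_r)\le\lambda DM\Big(1+\frac{2s-1}{s-1}\Big)\le4\lambda DM .$$
Some $r$ satisfies this bound, and (b) yields $N(3/4)\ge1/(4\lambda^2)=k/(4s)$. ∎

## C Arbitrarily small levels: proof of Theorem 6

### C.1 An efficient inconsistent surrogate

Let $p$ range over non-negative weights on the lines with total weight $|p|\le1$. Put $m_\sigma=\sum_zp_{(\sigma,z)}$. The parameter is $u=(p,m,|p|)$, which ranges over a polytope in the ball of radius $D=\sqrt3$. Define
$$\Phi(u,x)=\max_{r:\,x\in X_r}p_r,\qquad\Phi(u,\tau)=|p|-2m_\tau,\qquad\Phi(u,\kappa)=0 .$$
These functions are convex and Lipschitz in $u$ with $M=\sqrt5$.

Let $v(q)$ be the smallest risk among $\bot$ and the lines. The choices $p=0$ and $p=e_r$ reproduce the corresponding rows of the loss, so $G(q)\le v(q)$. The optimal risk over all predictions is at least $v(q)-\eta$.

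**Randomized decoder.** Let $\sigma$ maximize $m_\sigma$, and put $\mu=(2m_\sigma-|p|)_+\le m_\sigma$. If $\mu=0$, let $\pi$ be the point mass at $\bot$. Otherwise, let $\pi$ give mass $\mu p_r/m_\sigma$ to each line $r$ of slope $\sigma$ and mass $1-\mu$ to $\bot$.

We claim that $\pi^\top L^\eta e_y\le\Phi(u,y)$ for all $y$. If $\mu=0$, the left side is zero and the right side is non-negative. If $\mu>0$, there are four cases.

- At a point, exactly one line of slope $\sigma$ contributes, and $\pi_r\le p_r$.
- At the slope $\sigma$, both sides equal $-\mu$.
- At a slope $\tau\ne\sigma$, we have $\mu\le|p|-2m_\tau$, because $m_\sigma+m_\tau\le|p|$.
- At a key, both sides are zero.

Consequently,
$$\sum_r\pi_r\big((L^\eta q)_r-v(q)\big)\le\delta\phi(u,q),\tag{3}$$
where the sum includes $\bot$ and all its terms are non-negative. Thus $\delta\ell(\pi,q)\le\eta+\delta\phi(u,q)$. Fact (a) gives $N_\eta(\varepsilon)\le60/(\varepsilon-\eta)^2$.

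**Deterministic decoder.** Adding averaged rows does not change the optimal risk. If $\mu\le1/2$, we output $\bot$. By (3), its excess risk is at most $\eta+2\delta\phi$.

Otherwise, $w_r=\pi_r/\mu$ is a distribution on the $n$ lines of slope $\sigma$. By (3),
$$\sum_rw_r\big((L^\eta q)_r-v(q)\big)\le2\delta\phi .$$
Choose integers $0\le c_r\le\lceil jw_r\rceil$ with sum $j$, such that $c_r=0$ whenever $w_r<1/(jn)$. This is possible because the discarded lines have total weight below $1/j$, so the remaining ceilings sum to more than $j-1$. We output the averaged row with weights $c_r/j$.

This row agrees with the mixture $w$ on slopes and keys. It exceeds that mixture by at most $1/j$ on points, since parallel lines are disjoint. Moreover, $c_r/j\le(n+1)w_r$ for every $r$. For all values of $\mu$, we conclude that
$$\delta\ell\le\eta+\min\{1/j+2\,\delta\phi,\ \ 2(n+1)\,\delta\phi\}.$$
The second term shows that the method has level $\eta$. The first term and (a) give $N(\varepsilon)\le240/(\varepsilon-\eta-1/j)^2$.

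### C.2 Lower bound for consistent surrogates

Consider any consistent method, for the loss with or without averaged rows. Let $P$ be uniform on the points, $P_r$ uniform on $X_r$, and $K_z$ uniform on the keys with $\chi_z=1$. The $n$ functions $\chi_z$ have mean zero and are pairwise orthogonal. Hence $K_z=(1+\chi_z)/(2n)$, and $K_z(\chi_{z'}=-1)=1/2$ for $z'\ne z$.

Put $\theta=\min(\eta,1/n)/4$ and $\omega=1/n+4\theta\le2/n$. For $r=(\sigma,z)$, define
$$Q_r=(1-\omega)P+\tfrac1n\,e_\sigma+4\theta K_z,\qquad q_r=\theta P_r+(1-\theta)Q_r,$$
where $e_\sigma$ is the point mass at the slope label $\sigma$. Let $u_r$ minimize $\phi(\cdot,q_r)$.

*The decoder is forced.* With $b_0=-(1-\theta)\omega/n<0$, the risks under $q_r$ are as follows.

| prediction | risk |
|---|---|
| $r^*$ | $b_0+\theta-\eta$ |
| other twins of slope $\sigma$ | $b_0+2\theta(1-\theta)-\eta$ |
| twins of other slopes | at least $b_0+2(1-\theta)/n-\eta$ |
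| $\bot$, lines and their averages | at least $b_0$ |

Since $\theta<\eta$ and $\theta\le1/(4n)$, the twin $r^*$ is the unique optimal prediction. By (c), $\mathrm{pred}(u_r)$ is the point mass at $r^*$.

Under $P_r$, this twin has risk $1-\eta$, while the twin of a parallel line has risk $-\eta$. So $\delta\ell(\mathrm{pred}(u_r),P_r)\ge1$ for every $r$.

*The surrogate excess is small.* Fix $\sigma$ and regard $Q_r$ and $P_r$ as families indexed by $z$. The second family has mean $P$.

The matrix with rows $\chi_z/(2n)$ has spectral norm $1/\sqrt{2n}$. Subtracting the mean row does not increase this norm. Lemma 8, with $c=2n$ and $|I|=n$, therefore gives $J(Q)\le4\theta DM/\sqrt n$. By Lemma 9,
$$\mathbb E_z\,\phi(u_r,P_r)\le\phi(\bar u,P)+\frac{4DM}{\sqrt n},\tag{4}$$
where $\bar u$ minimizes $\phi(\cdot,\bar Q)$. The factor $\theta$ has cancelled, which is why the final bound does not depend on $\eta$.

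We have $\bar Q=(1-\omega)P+\omega Q'$ for some distribution $Q'$, and $\phi(\cdot,Q')$ varies by at most $2DM$ on $U$. Comparing $\bar u$ with a minimizer for $P$ gives
$$\phi(\bar u,P)-G(P)\le\frac{2DM\omega}{1-\omega}\le\frac{4DM}{n-2}\le\frac{2DM}{\sqrt n}.\tag{5}$$

Now let $r$ range over all $n^2$ lines. We have
$$\langle P_r-P,\,P_{r'}-P\rangle=\frac{|X_r\cap X_{r'}|-1}{n^2}.$$
This Gram matrix is block diagonal, with one block $\frac1n(I-\frac1n\mathbf 1\mathbf 1^\top)$ per slope. Its norm is $1/n$, so Lemma 8 gives
$$G(P)-\mathbb E_rG(P_r)\le\frac{DM}{\sqrt n}.\tag{6}$$

Combining (4) and (5), averaging over $\sigma$ and adding (6), we obtain
$$\mathbb E_r\,\delta\phi(u_r,P_r)\le\frac{7DM}{\sqrt n}.$$
By (b), $N(\varepsilon)\ge4n/49$ for every $\varepsilon\le1$. ∎

## D A fixed loss: proof of Theorem 7

The quantity $N_\eta(\varepsilon)$ is non-increasing in $\eta$, and it is finite by Proposition 3. This gives the existence of the limit and the second inequality.

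For the first inequality, fix $h>0$ such that $4/h^2$ exceeds the limit. We show that $N_0(\varepsilon')\le4/h^2$. Choose methods $(U_i,\Phi_i,\mathrm{pred}_i)$ of levels $\eta_i\to0$ with complexity below $4/h^2$ at accuracy $\varepsilon$. After rescaling and subtracting a function of $y$, we may assume that $D=M=1$, $|\Phi_i|\le2$ and $\check H_i(\varepsilon)>h$.

**Affine bounds.** Let $C_i\subset\mathbb R^2$ be the convex hull of the points $(x,t)$ such that $x\le\delta\ell(\mathrm{pred}_i(u),q)$ and $t\ge\delta\phi_i(u,q)$ for some pair $(u,q)$. It contains $(0,0)$. By Jensen's inequality for $\check H_i$, it does not contain $(\varepsilon,h)$.

Separation gives $\alpha,\alpha'\ge0$, not both zero, such that $\alpha x-\alpha't\le\alpha\varepsilon-\alpha'h$ on $C_i$. Evaluating at $(0,0)$ shows that $\alpha>0$ and $\alpha'/\alpha\le\varepsilon/h$. With $K_i=\alpha'/\alpha+(\varepsilon'-\varepsilon)/h$, we get
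$$\delta\ell(\mathrm{pred}_i(u),q)\le\varepsilon'+K_i\big(\delta\phi_i(u,q)-h\big),\qquad \frac{\varepsilon'-\varepsilon}h\le K_i\le\frac{\varepsilon'}h.\tag{7}$$

**A limit surrogate.** All limits in $i$ are taken along a fixed non-principal ultrafilter. The ultraproduct of the Hilbert spaces is a Hilbert space. The classes of sequences $u_i\in U_i$ form a closed convex subset $U$ of its unit ball.

On $U$, the functions $\Phi(u,y)=\lim\Phi_i(u_i,y)$ are well defined, convex and $1$-Lipschitz. Their optimal risk is $G=\lim G_i$. This convergence is uniform, because the $G_i$ are equi-Lipschitz on the simplex. Put $K=\lim K_i>0$.

Say that a vector $v\in\mathbb R^{\mathcal Y}$ *covers* $\pi\in\Delta_{\mathcal R}$ if
$$\delta\ell(\pi,q')\le\varepsilon'+K\big(\langle v,q'\rangle-G(q')-h\big)\qquad\text{for all }q'\in\Delta_{\mathcal Y}.$$
By (7), the vector $\Phi(u,\cdot)$ covers $\lim\mathrm{pred}_i(u_i)$. Fix $\beta\in(0,h/3)$.

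**Claim.** Suppose that $\langle v,\cdot\rangle\ge G$ on the simplex, with equality at $q$. Then $v+2\beta\mathbf 1$ covers some $\pi$ with $\delta\ell(\pi,q)=0$.

We use a perturbation argument in the style of [13]. The continuous function
$$(u,q')\mapsto\phi_i(u,q')-\langle v,q'\rangle-\beta\|q'-q\|^2$$
is convex on the weakly compact set $U_i$ and concave on the simplex. By the minimax theorem it has a saddle point $(u_i,q_i)$. Its value is
$$V_i=\max_{q'}\big\{G_i(q')-\langle v,q'\rangle-\beta\|q'-q\|^2\big\},$$
and this maximum is attained at $q_i$. With $G$ in place of $G_i$, the maximum is $0$ and is attained only at $q$. Hence $V_i\to0$ and $q_i\to q$.

The point $u_i$ minimizes $\phi_i(\cdot,q_i)$. By (c), $\pi=\lim\mathrm{pred}_i(u_i)$ therefore satisfies $\delta\ell(\pi,q)=0$. The saddle inequality at $q'=e_y$ gives $\Phi_i(u_i,y)\le v_y+2\beta+V_i$. Passing to the limit in (7) proves the claim.

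**A consistent method.** On $U\times\beta\Delta_{\mathcal Y}$, define
$$\Phi'((u,\beta w),y)=\Phi(u,y)+\|\beta w-\beta e_y\|^2 .$$
Its excess risk is $\delta\phi'=\delta\phi(u,q)+\beta^2\|w-q\|^2$. We can take $D^2=1+\beta^2$ and $M^2=1+8\beta^2$.

The predictions covered by $\Phi(u,\cdot)+3\beta\mathbf 1$ form a non-empty compact set. Let the decoder return one that minimizes $\delta\ell(\cdot,w)$. Then
$$\delta\ell\le\varepsilon'-K(h-3\beta)+K\,\delta\phi',$$
and (a) gives
$$N(\varepsilon')\le\frac{4(1+\beta^2)(1+8\beta^2)}{(h-3\beta)^2}.\tag{8}$$

Suppose that this method is not consistent. Then there is a sequence $(u_t,w_t,q_t)$ along which $\delta\phi'\to0$ while the excess task risk stays bounded away from zero. Passing to a subsequence, we have $q_t\to q$, $w_t\to q$ and $\Phi(u_t,\cdot)\to v$.

The pair $(v,q)$ satisfies the hypothesis of the claim. For large $t$, the resulting $\pi$ is covered by $\Phi(u_t,\cdot)+3\beta\mathbf 1$. The decoded prediction $\pi_t$ thus satisfies $\delta\ell(\pi_t,w_t)\le\delta\ell(\pi,w_t)\to0$. Since $w_t-q_t\to0$, also $\delta\ell(\pi_t,q_t)\to0$, which is a contradiction.

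The method is therefore consistent. Letting $\beta\to0$ in (8) gives $N_0(\varepsilon')\le4/h^2$. ∎
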